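# The Price of an Exploration in Opportunistic Bandits: A Queueing Law for AdaUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

In an opportunistic bandit, the regret of a pull is multiplied by a load that is revealed in advance. The AdaUCB algorithm of Wu, Guo and Liu responds by shrinking its confidence width as the load grows. We ask at which loads AdaUCB actually explores, and find that a queue decides. After $n$ pulls, a suboptimal arm with gap $\Delta$ accepts normalized loads up to about $2W_n/(n\Delta)$, where $W_n$ is the waiting time in a single-server queue whose service times are the rewards of that arm. Under mild regularity, this determines the regret *up to an additive constant* for every exploration factor $\alpha>1/2$. For example, under uniform load and without truncation, the regret is $w\log\log T+O(1)$, where $w$ is the sum of the mean stationary waiting times. For noisy arms, we also find the order of the regret for every i.i.d. load and every monotone adaptation function $\phi$. Under beta distributed load, the linear function of AdaUCB is critical: $\phi(l)=l^p$ gives bounded regret for $p<1$, and regret of order $(\log T)^{1-1/p}$ for $p>1$.

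## 1. Introduction

The regret analysis of a bandit algorithm usually comes down to counting suboptimal pulls (Auer et al., 2002). In opportunistic bandits (Wu et al., 2018), counting is not enough, because each pull is charged in proportion to the load of its slot. AdaUCB truncates the load to an interval $[l^{(-)},l^{(+)}]$ and decreases its exploration factor linearly across that interval. Its advantage over UCB has been proved when the normalized load takes two values. The following scenarios are not covered.

**Motivating scenario 1: no truncation.** Let the load be uniform on $[0,1]$ and let $l^{(-)}=l^{(+)}=\rho$. The known bound is of order $\rho\log T$, with a constant term that diverges as $\rho\to0$. It says nothing about the simplest choice, $l^{(-)}=0$ and $l^{(+)}=1$, which Guo et al. (2019) use in experiments with a contextual variant.

**Motivating scenario 2: the adaptation function.** Wu et al. (2018) chose linear adaptation for its empirical performance and tractability. A designer could also use the square or the square root of the load, and would like to know what this changes.

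**The price of an exploration.** Both scenarios lead to one question: *at what load does AdaUCB make its $n$-th pull of a suboptimal arm?* That pull happens at a time exponential in $n$. Under uniform load, exponentially small loads have appeared by then, so one might expect an exponentially small price. We show that the price is of order $1/n$. A lucky reward raises the index of the arm by order $1/n$, and AdaUCB spends this surplus on the first load that it covers.

The closest results are those of Wu et al. (2018). For random binary load in $\{\epsilon_0,1-\epsilon_1\}$, they prove the bound $4\epsilon_0\alpha\log T\sum_k\Delta_k^{-1}+O(1)$ when $\alpha>16$ and $\sqrt{\epsilon_1/(1-\epsilon_0)}<1/8$. They give a similar bound for continuous load when $l^{(-)}=l^{(+)}$. For continuous load with $l^{(-)}<l^{(+)}$, they bound only the number of pulls, and they leave a tighter analysis open. The continuous-load analysis of Guo et al. (2019) is also restricted to $l^{(-)}=l^{(+)}$. Degenne et al. (2018) and Hou et al. (2026) study the benefit of free observations, whereas here no slot needs to be free.

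Our analysis also draws on precise studies of ordinary bandit algorithms. Boone (2023) shows that the suboptimal pulls of UCB come in bursts, and relates the bursts to the random walk that drives our queue. Fan and Glynn (2022) prove limit theorems for regret by writing the evidence against an arm as a random walk plus a small remainder. We use the same decomposition. The distance between that walk and its running maximum is an error term in their work, and it is the main object in ours. Han et al. (2024) give precise formulas for the pull counts of UCB, and Ren and Zhang (2024) analyze UCB through nonlinear renewal theory (Lai and Siegmund, 1979). None of these works has a load, so the price of a pull does not arise in them.

**Contributions.** We identify the load threshold at which each exploration is made (Lemmas 3 and 5), and derive two results from it.

- Theorem 1 gives the regret up to $O(1)$, as a $\log T$ term plus a $\log\log T$ term with explicit coefficients. It covers $l^{(-)}<l^{(+)}$ and the untruncated algorithm. For random binary load, it removes the factor $4$ and the condition on $\epsilon_1$, lowers $\alpha>16$ to $\alpha>1/2$, and turns the bound into an equality.
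- Theorem 2 gives the order of the regret with no regularity assumption on the load or on the monotone adaptation function. It yields an integral test for bounded regret.

To our knowledge, neither the queueing law nor these regret formulas have appeared before.

## 2. System Model

There are $K\ge2$ arms. The $n$-th pull of arm $k$ gives a nominal reward $X_{k,n}\in[0,1]$. The rewards are independent, and those of arm $k$ have a common law with mean $u_k$ and variance $\sigma_k^2$. Let $\bar X_{k,n}$ be the average of the first $n$ of them. Arm 1 is the unique best arm. We write $\Delta_k=u_1-u_k$ and $\Delta^*=\min_{k>1}\Delta_k$.

The loads $L_t\in[0,1]$ are i.i.d. and independent of the rewards. In slot $t$, the agent knows the history $\mathcal H_{t-1}$ and sees $L_t$. It then pulls an arm $a_t$ and observes the nominal reward. Let $C_k(t)$ be the number of pulls of arm $k$ in the first $t$ slots. The regret is
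$$R(T)=\mathbb E\sum_{t=1}^T L_t\,\Delta_{a_t}.$$

The positive constants $c$ and $B$, and those implied by $O(\cdot)$, are deterministic and may change from line to line. They may depend on the algorithm and on the laws of the load and rewards, but not on $t$, $n$, $T$ or the sample path. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$. Regret formulas refer to $T\to\infty$.

## 3. Adaptive UCB with a General Adaptation Function

Fix a nondecreasing *adaptation function* $\phi:[0,1]\to[0,1]$, and call $\tilde L_t=\phi(L_t)$ the normalized load.

> **Algorithm 1: AdaUCB with adaptation function $\phi$**
>
> 1. Pull each arm once.
> 2. In each slot $t>K$, observe $L_t$ and pull the arm that maximizes $\hat u_k(t,\tilde L_t)$, where
> $$\hat u_k(t,z)=\bar X_{k,C_k(t-1)}+\sqrt{\frac{\alpha(1-z)\log t}{C_k(t-1)}} .$$
> Ties are broken by a fixed order of the arms.

In the original algorithm, $\phi$ is $0$ up to $l^{(-)}$, is $1$ above $l^{(+)}$, and is linear in between. The untruncated algorithm has $\phi(l)=l$.

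Let $G(z)=\mathbb P\{\tilde L_t\le z\}$. **Throughout, we assume that $\alpha>1/2$ and that $G(z)>0$ for every $z>0$.** The second condition says that $\alpha$ is the essential supremum of the exploration factor $\alpha(1-\tilde L_t)$. Define
$$Q(v)=\min\{z\ge0:G(z)\ge v\},\qquad m(z)=\mathbb E[L_t\mid \tilde L_t\le z],\qquad m_0=\lim_{z\downarrow0}m(z).$$
Both $Q$ and $m$ are nondecreasing, and $Q(v)\to0$ as $v\to0$. Moreover, $\mathbb P\{\tilde L_t<Q(v)\}\le v\le G(Q(v))$. We abbreviate $q_t=Q(t^{-1/4})$.

## 4. Regret Analysis

We first locate the exploration thresholds in Sec. 4.1. We then compute the regret under regular load in Sec. 4.2, and treat arbitrary load in Sec. 4.3. We sketch the proofs here and give them in full in the appendices.

### 4.1 Exploration Thresholds

For $k>1$, let
$$S_{k,n}=\sum_{i=1}^n\Big(X_{k,i}-\frac{u_1+u_k}{2}\Big),\qquad W_{k,n}=\max_{0\le i\le n}(S_{k,n}-S_{k,i}).$$
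Then $W_{k,n}=\big(W_{k,n-1}+X_{k,n}-\frac{u_1+u_k}{2}\big)^+$. This is the recursion of Lindley (1952) for a queue with service times $X_{k,n}$ and constant interarrival time $(u_1+u_k)/2$.

By time reversal, $W_{k,n}$ has the law of $\max_{0\le i\le n}S_{k,i}$, which increases to the stationary waiting time $W_k=\sup_{i\ge0}S_{k,i}$. The identity of Spitzer (1956) states that $\mathbb EW_{k,n}=\sum_{j=1}^n\mathbb E[S_{k,j}^+]/j$. By Hoeffding's inequality, $\mathbb E[S_{k,j}^+]/j\le\mathbb P\{S_{k,j}>0\}\le e^{-j\Delta_k^2/2}$. Hence
$$w_k:=\mathbb EW_k=\sum_{j\ge1}\frac{\mathbb E[S_{k,j}^+]}{j}<\infty,\qquad \mathbb EW_{k,n}=w_k+O\big(e^{-n\Delta_k^2/2}\big).\tag{1}$$
We have $w_k>0$ exactly when $\mathbb P\{X_{k,1}>(u_1+u_k)/2\}>0$, and we then call arm $k$ *noisy*. Every suboptimal Bernoulli arm with positive mean is noisy.

The first lemma collects all rare events into one integrable variable. Let $\xi_{k,n}=\sum_{i=1}^n(X_{k,i}-u_k)$.

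**Lemma 1.** *For any constant $n_0$, there is an integer random variable $\nu\ge n_0$ with $\mathbb E\nu<\infty$ such that, for all $t,n\ge\nu$:*

*(a) $|\hat u_1(t,z)-u_1|\le t^{-1/3}$ for all $z\in[0,1]$;*

*(b) $|\xi_{k,n}-\xi_{k,i}|\le\sqrt{n-i}\,\log n$ for all $k$ and all $0\le i\le n$;*

*(c) $\tilde L_t\ge Q(t^{-3})$;*

*(d) at least $\sqrt t$ slots $r\in[te^{-1/\log t},t)$ have $\tilde L_r\le q_t$.*

*Sketch of Proof:* The delicate event is that the best arm stays underestimated until time $t$. Its probability is $O(t^{-2\alpha_0})$ for some $\alpha_0>1/2$, which is summable.

We fix a sufficiently large $n_0$ from now on. For $k>1$, define the evidence against arm $k$ and its running maximum by
$$Y_{k,n}=\frac n\alpha\big((u_1-\bar X_{k,n})^+\big)^2,\qquad M_{k,n}=\max_{1\le i\le n}Y_{k,i}.$$
After $n$ pulls, the index of arm $k$ is at least $u_1$ exactly when $(1-z)\log t\ge Y_{k,n}$. We therefore define the *threshold* of arm $k$ in slot $t>K$ as
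$$\theta_k(t)=\max\Big\{1-\frac{Y_{k,C_k(t-1)}}{\log t},\,-1\Big\}.$$
The cutoff at $-1$ only serves to keep $\theta_k$ bounded in early slots.

**Lemma 2.** *For $k>1$ and $n\ge2\nu/(\Delta^*)^2$, we have $W_{k,n}\le\log^3n$ and*
$$M_{k,n}=\frac{\Delta_k^2n}{\alpha}+O(\sqrt n\log n),\qquad M_{k,n}-Y_{k,n}=\frac{2\Delta_k}{\alpha}W_{k,n}+O(n^{-1/3}).$$

*Sketch of Proof:* We have $\alpha Y_{k,n}=-2\Delta_kS_{k,n}+\xi_{k,n}^2/n$. The running maximum is attained within the last $\log^3n$ steps, and over these steps the second term hardly moves.

Call slot $t$ *late* if $\log t\ge16\nu/(\Delta^*)^2$, and *early* otherwise. Whenever a slot $t$ is under discussion, we write $s=\log t$.

**Lemma 3.** *For $k>1$ and all $t$, we have $C_k(t)=O(\nu+\log t)$. In particular, the early slots contain $O(\nu)$ suboptimal pulls. If $t$ is late and $n=C_k(t-1)$, then $n-1\ge2\nu/(\Delta^*)^2$, $n\asymp s$, and*
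$$M_{k,C_k(t)-1}\le\big(1-Q(t^{-3})\big)s+\frac1s,\qquad M_{k,n}\ge(1-q_t)s-\frac2s,\tag{2}$$
$$n=\frac{\alpha s}{\Delta_k^2}\Big(1+O\big(q_t+s^{-1/2}\log s\big)\Big),\tag{3}$$
$$-\frac3s\le\theta_k(t)\le q_t+\frac{2\Delta_kW_{k,n}}{\alpha s}+O(s^{-4/3}).\tag{4}$$
*If in addition $a_t=k$, then*
$$\theta_k(t)\ge Q(t^{-3})+\frac{2\Delta_kW_{k,n}}{\alpha s}-O(s^{-4/3}).\tag{5}$$

*Sketch of Proof:* The arm is not pulled while its evidence is noticeably above $\log t$. If the running maximum fell too far below $\log t$, Lemma 1(d) would force $\sqrt t$ suboptimal pulls. So at each pull, $\log t$ is close to the *running maximum* of the evidence. The threshold then measures how far the evidence has dropped from that maximum, and Lemma 2 applies.

**Lemma 4.** *For $k>1$, we have $\mathbb E[C_k(T)]=\alpha\Delta_k^{-2}\log T+O(1+q_T\log T)$.*

*Sketch of Proof:* By (2), $C_k(T)$ lies between two first passage times of $Y_{k,n}$. Wald's identities give their means.

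### 4.2 AdaUCB under Regular Load

We call the load *regular* for $\phi$ if there are $\gamma\in(0,1)$, $\eta>0$ and $m_1\ge0$ such that, for all small $z>0$,
$$\textbf{(R1)}\quad G(z)\ge\exp(-z^{-\gamma}),\qquad\qquad\textbf{(R2)}\quad m(z)=m_0+m_1z+O(z^{1+\eta}).$$

With two arms, a pull made at threshold $\theta$ has mean load close to $m(\theta)$. With more arms this can fail, because several suboptimal arms may compete for the same low loads. The next lemma shows that the resulting biases cancel in the regret. For $t>K$ and $b\ge0$, let
$$e_t(b)=\mathbb E\big[\Delta_{a_t}\big(L_t-m_0-b\,\theta_{a_t}(t)\big)\,\big|\,\mathcal H_{t-1},\,a_t\ne1\big],$$
with $e_t(b)=0$ if $\mathbb P\{a_t\neq1\mid\mathcal H_{t-1}\}=0$. Then $|e_t(b)|\le1+b$, and the tower property gives
$$R(T)=\sum_{k>1}\Big(m_0\Delta_k\,\mathbb E[C_k(T)]+\mathbb E\sum_{K<t\le T}\mathbb 1(a_t=k)\big(b\,\Delta_k\theta_k(t)+e_t(b)\big)\Big)+O(1).\tag{6}$$

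**Lemma 5.** *Let the load be regular, and let $\kappa=\min\{1/3,\,1/\gamma-1,\,\eta/2\}$. In every late slot, $e_t(m_1)=O(s^{-1-\kappa})$. If the slot contains the $(n+1)$-th pull of an arm $k>1$, then*
$$\theta_k(t)=\frac{2W_{k,n}}{n\Delta_k}+O(n^{-1-\kappa}).\tag{7}$$

*Sketch of Proof:* Near $z=0$, the index of arm $k$ is almost the line $u_1+\Delta_k(\theta_k-z)/2$. We sum by parts along the upper envelope of these lines, much as in the payment identity of Myerson (1981). Each term nearly vanishes, because adjacent indices agree where they cross.

**Theorem 1.** *Under regular load, for every $\alpha>1/2$,*
$$R(T)=m_0\,\alpha\log T\sum_{k>1}\frac1{\Delta_k}\;+\;2m_1\log\log T\sum_{k>1}w_k\;+\;O(1).$$

*Sketch of Proof:* By Lemma 5, the $(n+1)$-th pull of arm $k$ can be charged $m_0\Delta_k+2m_1W_{k,n}/n$, with a summable error. There are about $\alpha\Delta_k^{-2}\log T$ such pulls.

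**Corollary 1.** *Consider the original AdaUCB with $\rho=\mathbb P\{L_t\le l^{(-)}\}>0$. The formula of Theorem 1 holds with $m_0=\mathbb E[L_t\mid L_t\le l^{(-)}]$ in each of the following cases:*

*1) The load is binary-valued, or $l^{(+)}=l^{(-)}$. Here $m_1=0$.*

*2) $l^{(+)}>l^{(-)}$, and the load has a Lipschitz density $f$ near $l^{(-)}$. Here*
$$m_1=(l^{(+)}-l^{(-)})\,(l^{(-)}-m_0)\,f(l^{(-)})/\rho .$$

*Proof.* (R1) holds because $G\ge\rho$. In case 1, $m$ is constant near $0$. In case 2, for $z<1$ we have $m(z)=H\big(l^{(-)}+z(l^{(+)}-l^{(-)})\big)$, where $H(x)=\mathbb E[L_t\mid L_t\le x]$. The derivative $H'(x)=f(x)(x-H(x))/\mathbb P\{L_t\le x\}$ is Lipschitz near $l^{(-)}$, which gives (R2). ∎

Thus the lower threshold sets the $\log T$ term. Up to $O(1)$, the upper threshold affects only the $\log\log T$ term.

**Corollary 2.** *Under $\mathrm{Beta}(\beta_1,\beta_2)$ load, the untruncated AdaUCB satisfies*
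$$R(T)=\frac{2\beta_1}{\beta_1+1}\log\log T\sum_{k>1}w_k+O(1).$$

*Proof.* Here $G(z)\asymp z^{\beta_1}$ and $m(z)=\frac{\beta_1}{\beta_1+1}z+O(z^2)$. ∎

*Remark 1:* This coefficient does not depend on $\alpha$. It is governed by the reward variances, which the algorithm never estimates:
$$\frac{\sigma_k^2}{\Delta_k}-\frac12\le w_k\le\frac{\sigma_k^2}{\Delta_k}.$$
The argument is that of Kingman (1962). The variable $W_k$ has exponential tails. Let $\zeta$ be an independent increment of the walk, and let $I=(W_k+\zeta)^-\in[0,1]$. Since $(W_k+\zeta)^+$ has the law of $W_k$, comparing means and variances in $W_k+\zeta=(W_k+\zeta)^+-I$ gives $\mathbb EI=\Delta_k/2$ and $\sigma_k^2=\operatorname{Var}I+\Delta_kw_k$. Finally, $0\le\operatorname{Var}I\le\mathbb EI$.

*Remark 2:* (R1) cannot be relaxed to $\gamma=1$. Take $\phi(l)=l$, $G(z)=e^{1-1/z}$ and Dirac rewards, so that every $w_k$ is $0$. Since $G=z^2G'$, we have $0\le z-m(z)=\int_0^zG(l)\,dl/G(z)\le z^2$. So (R2) holds with $m_0=0$, and the formula would give bounded regret. However, $L_t\ge1/(1+3\log t)$ in late slots by Lemma 1(c). By Lemma 3, a late $n$-th pull then costs at least $c/n$, and $R(T)\ge c\log\log T-O(1)$.

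*Remark 3:* The constant $1/2$ in the condition on $\alpha$ cannot be lowered, for the same reason as in ordinary UCB (cf. Audibert et al., 2009). Let $\alpha<1/2$, let arm 1 be Bernoulli$(1/2)$, and let arm 2 always pay $1/2-\Delta$. Since $KL(\frac12-x,\frac12)\sim2x^2$ as $x\to0$, we can choose $x>\Delta>0$ with $\delta:=\alpha\,KL(\frac12-x,\frac12)/(x-\Delta)^2<1$. Let $n=\lfloor\alpha\log T/(x-\Delta)^2\rfloor+1$. By Cramér's theorem, the event $\bar X_{1,n}\le\frac12-x$ has probability $T^{-\delta+o(1)}$. On this event, arm 1 receives at most $n$ pulls by time $T$. Hence $R(T)\ge T^{1-\delta+o(1)}$ for every $\phi$ and every load with positive mean.

### 4.3 AdaUCB under Arbitrary Load

We now drop (R1) and (R2). At time $e^x$, two effects keep the threshold above zero. Normalized loads far below the quantile $Q(e^{-x})$ have not yet appeared, and the queue adds a surplus of order $1/x$. The next theorem shows that these two effects determine the order of the regret. Define
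$$\lambda(x)=m\Big(Q(e^{-x})+\frac1x\Big),\qquad\Lambda(y)=\int_0^y\lambda(x)\,dx .$$

**Theorem 2.** *Under only the standing assumptions of Sec. 3:*

*1) $R(T)=(m_0+o(1))\,\alpha\log T\sum_{k>1}\Delta_k^{-1}$.*

*2) $R(T)=O(1+\Lambda(\log T))$. If some suboptimal arm is noisy, then*
$$1+R(T)\asymp1+\Lambda(\log T).$$

*Sketch of Proof:* Part 1 follows from Lemma 4, because the thresholds tend to zero. For Part 2, (4) and (5) bound the threshold of the pulled arm from both sides. It remains to show that an arm that is *not* pulled cannot raise the price by more than these bounds allow. This follows by comparing its index with that of the pulled arm.

**Corollary 3.** *Let the load be beta distributed, and let some suboptimal arm be noisy. Let $\phi$ be an increasing bijection of $[0,1]$ with $\phi(l)=O(l^\varepsilon)$ for some $\varepsilon>0$. Then*
$$1+R(T)\asymp\int_0^1\min\Big\{\log T,\frac1{\phi(l)}\Big\}\,dl .$$
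*In particular, the regret is bounded if and only if $\int_0^1dl/\phi(l)<\infty$.*

*Proof.* We have $m(z)\asymp\phi^{-1}(\min\{z,1\})$. Also, $Q(e^{-x})$ decays exponentially, so $1/x\le Q(e^{-x})+1/x\le B/x$. For any $b>0$, Fubini's theorem gives
$$\int_0^y\phi^{-1}\big(\min\{b/x,1\}\big)\,dx=\int_0^1\min\{y,\,b/\phi(l)\}\,dl .$$
Apply this with $b=1$ and $b=B$, and use Theorem 2. ∎

*Remark 4:* The single choice $\phi(l)=\sqrt l$ gives bounded regret whenever $\mathbb P\{L_t\le l\}\ge l^\beta$ for some $\beta>0$ and all small $l$. Indeed, $m(z)\le z^2$ and $Q(e^{-x})$ decays exponentially, so $\Lambda$ is bounded. This requires no truncation thresholds, no knowledge of $\beta$, and no slots with zero load.

## 5. Examples

We evaluate the formulas in closed form for uniform load on $[0,1]$.

**Two Bernoulli arms.** Let the means be $1-v$ and $v$, where $0<v<1/2$. The walk $S_{2,n}$ has steps $\pm1/2$, so $\mathbb P\{2W_2\ge j\}=(v/(1-v))^j$ and $w_2=v/(2-4v)$. For means $2/3$ and $1/3$, the untruncated AdaUCB therefore has
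$$R(T)=\tfrac12\log\log T+O(1)\qquad\text{for every }\alpha>\tfrac12 .$$

**Impact of the adaptation function.** For $K$ arms, with at least one suboptimal arm noisy, we obtain the following.

| Adaptation function | Regret |
|---|---|
| Truncated, $0<l^{(-)}\le l^{(+)}\le1$ | $\frac{l^{(-)}}2\alpha\log T\sum_{k>1}\Delta_k^{-1}+(l^{(+)}-l^{(-)})\log\log T\sum_{k>1}w_k+O(1)$ |
| $\phi(l)=l^p$, $p>1$ | $\Theta\big((\log T)^{1-1/p}\big)$ |
| $\phi(l)=l$ | $\log\log T\sum_{k>1}w_k+O(1)$ |
| $\phi(l)=l^p$, $0<p<1$ | $O(1)$ |

These statements are asymptotic. The constant terms depend on the instance and on $\phi$, and may decide the ranking at practical horizons.

## 6. Conclusions and Future Work

The loads at which AdaUCB explores are governed by a queue fed by the rewards of the explored arm. This gives the regret up to a constant under regular load, and its order for noisy arms under any i.i.d. load. It also shows that, under beta distributed load, linear adaptation narrowly misses bounded regret.

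Several questions remain. We have not optimized the additive constants, which would be needed to choose $\phi$ for a given horizon. Our proofs assume i.i.d. loads and a fixed $\phi$, so they do not cover dependent loads or thresholds learned online. It would also be interesting to find the corresponding queue for KL-based indices.

# Appendices

The constants in the pathwise estimates below do not depend on $n_0$. We may therefore take $n_0>K$ so large that the finitely many inequalities used "for large $t$" or "for large $n$" hold from $n_0$ on. We never condition on $\nu$ or on a slot being late. Conditional expectations given $\mathcal H_{t-1}$ are computed first, and are then bounded path by path. When one arm $k>1$ is fixed, we drop its subscript.

## A. Exploration Thresholds

### A.1 Proof of Lemma 1

Choose $z_0>0$ with $\alpha_0:=\alpha(1-z_0)>1/2$, and let $p=G(z_0)>0$. Consider two further events:

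(e) at least $pt/4$ slots $r\in[t/2,t)$ have $\tilde L_r\le z_0$;

(f) $\bar X_{1,j}+\sqrt{\alpha_0\log(t/2)/j}>u_1-\Delta^*/2$ for all $j\ge1$.

Event (b) fails with probability at most $2Kne^{-2\log^2n}$, by Hoeffding's inequality. Event (c) fails with probability at most $t^{-3}$. For large $t$, the count in (d) is binomial with mean at least $t^{3/4}/(3\log t)\ge2\sqrt t$. So (d) fails with probability at most $e^{-\sqrt t/4}$, by the Chernoff bound. Similarly, (e) fails with exponentially small probability. Each of these probabilities remains summable after multiplication by its index. Hence the last failure of each event has finite mean.

The events (f) increase with $t$. By Hoeffding's inequality, (f) fails with probability at most
$$\sum_{j\ge1}\exp\Big(-\frac{j(\Delta^*)^2}{2}-2\alpha_0\log\frac t2\Big)=O(t^{-2\alpha_0}).$$
This is summable, so by monotonicity the last failure of (f) has finite mean too. Thus there is an integrable $\nu'$ from which (b)–(f) all hold.

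Let $t\ge8K\nu'/p$ be large. Suppose that an arm $k$ has been pulled $n\ge pt/(8K)$ times before a slot $r\le t$. Then (b) gives, for all $z$,
$$|\hat u_k(r,z)-u_k|\le\frac{\log t+\sqrt{\alpha\log t}}{\sqrt n}\le t^{-1/3}<\frac{\Delta^*}2.\tag{8}$$
In every slot counted in (e), the index of arm 1 exceeds $u_1-\Delta^*/2$, by (f). By (8), each suboptimal arm takes at most $pt/(8K)$ of these slots. Hence $C_1(t-1)\ge pt/8$, and (8) with $k=1$ and $r=t$ gives (a). We take $\nu$ to be the maximum of $\lceil8K\nu'/p\rceil$ and a large integer that is at least $n_0$. ∎

### A.2 Proof of Lemma 2

We first record three facts. Write $\alpha Y_n=D_n^2/n$ with $D_n=n(u_1-\bar X_n)^+$, and set $D_0=Y_0=0$. We have $D_n\le D_{n-1}+1$. For $n\ge2$, Cauchy–Schwarz gives $(D+1)^2/n\le D^2/(n-1)+1$. Therefore
$$\alpha Y_n\le\alpha Y_{n-1}+1\quad\text{and}\quad\alpha Y_n\le n\qquad(n\ge1).\tag{9}$$
Since $S_n=\xi_n-n\Delta/2$, whenever $\bar X_n\le u_1$ we have
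$$\alpha Y_n=n\Delta^2-2\Delta\xi_n+\frac{\xi_n^2}n=-2\Delta S_n+\frac{\xi_n^2}n.\tag{10}$$
For $n\ge\nu$, Lemma 1(b) gives $|\xi_n|\le\sqrt n\log n\le n\Delta/4$, so
$$u_1-\bar X_n\ge3\Delta/4\quad\text{and}\quad\alpha Y_n\ge n\Delta^2/2\qquad(n\ge\nu).\tag{11}$$

Now let $n\ge2\nu/(\Delta^*)^2$. For $\nu\le i\le n$, (10) gives
$$\alpha(Y_i-Y_n)=2\Delta(S_n-S_i)+\frac{\xi_i^2}i-\frac{\xi_n^2}n.\tag{12}$$
Call $i\le n$ *recent* if $n-i<\log^3n$. Recent indices satisfy $i\ge n/2\ge\nu$.

Suppose that $i$ is not recent, and let $j=n-i$. By Lemma 1(b),
$$S_n-S_i\le\sqrt j\log n-j\Delta/2\le-\tfrac\Delta4\log^3n<0 .$$
If $i\ge\nu$, then (12) gives $\alpha(Y_i-Y_n)\le-\frac{\Delta^2}2\log^3n+\log^2n<0$. If $i<\nu$, then (9) and (11) give $\alpha Y_i<\nu\le\alpha Y_n$. So the maxima that define $W_n$ and $M_n$ are both attained at recent indices. In particular, $W_n\le\log^3n$.

For recent $i$, we have $|\xi_i-\xi_n|\le\log^{5/2}n$, and hence
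$$\Big|\frac{\xi_i^2}i-\frac{\xi_n^2}n\Big|\le\frac{|\xi_i-\xi_n|\,|\xi_i+\xi_n|}{i}+\frac{\xi_n^2(n-i)}{in}=O\big(n^{-1/2}\log^{7/2}n\big)=O(n^{-1/3}).$$
Maximizing (12) over recent $i$ gives the formula for $M_n-Y_n$. Together with (10), it gives the formula for $M_n$. ∎

### A.3 Proof of Lemma 3

**1) A crude count.** Suppose that the $(j+1)$-th pull of arm $k$ occurs in slot $r$, where $j\ge\nu$. Then $r>\nu$. By Lemma 1(a) and (11),
$$\sqrt{\frac{\alpha(1-\tilde L_r)\log r}{j}}\ \ge\ u_1-\bar X_j-r^{-1/3}\ \ge\ \frac\Delta2.\tag{13}$$
Thus $j\le4\alpha\Delta^{-2}\log r$. It follows that $C_k(t)\le\nu+1+4\alpha\Delta^{-2}\log t$ for all $t$. For the rest of the proof, let $t$ be late. Then every suboptimal arm has $O(s)$ pulls by time $t$.

**2) Upper bound in (2).** Let $y=1-Q(t^{-3})\ge1/2$ and $1\le j\le C_k(t)-1$. If $j<\nu$, then (9) gives $Y_j\le2\nu\le s/2\le ys$.

Otherwise, let $r\le t$ be the slot of the $(j+1)$-th pull. Multiplying (13) by $\sqrt{j/\alpha}=O(\sqrt{\log r})$ gives
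$$\sqrt{Y_j}\le\sqrt{(1-\tilde L_r)\log r}+O\big(r^{-1/3}\sqrt{\log r}\big).$$
By Lemma 1(c), $1-\tilde L_r\le1-Q(r^{-3})\le y$. Squaring, we obtain $Y_j\le y\log r+1/\log r$. The function $x\mapsto yx+1/x$ increases on $[2,\infty)$, so $Y_j\le ys+1/s$.

**3) Lower bound in (2).** Suppose that $M_n<(1-q_t)s-2/s$. Let $r$ be one of the slots in Lemma 1(d), and let $j=C_k(r-1)\le n$. Then $r\ge t/2\ge\nu$, and
$$s\ \ge\ (1-\tilde L_r)\log r\ \ge\ (1-q_t)s-\frac1s\ >\ Y_j+\frac1s.$$
Since $j=O(s)$,
$$\hat u_k(r,\tilde L_r)-u_1\ \ge\ \sqrt{\frac\alpha j}\Big(\sqrt{(1-\tilde L_r)\log r}-\sqrt{Y_j}\Big)\ \ge\ \sqrt{\frac\alpha j}\cdot\frac{1}{2s^{3/2}}\ \ge\ \frac c{s^2}\ >\ r^{-1/3}.$$
By Lemma 1(a), arm 1 is not pulled in slot $r$. So there are at least $\sqrt t$ suboptimal pulls before $t$, which contradicts Step 1.

**4) Consequences.** By (9) and (2), $n\ge\alpha M_n\ge s/4$. Hence $n\asymp s$ and $n-1\ge2\nu/(\Delta^*)^2$. Lemma 2 therefore applies to both $n-1$ and $n$. Inserting its formula for the running maximum into $M_{n-1}\le s+1/s$ and $M_n\ge(1-q_t)s-2/s$ gives (3).

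By (9), $Y_n\le M_{n-1}+1/\alpha\le s+3$. So the cutoff is inactive, and $\theta_k(t)=1-Y_n/s\ge-3/s$. By Lemma 2,
$$\theta_k(t)=1-\frac{M_n}s+\frac{2\Delta W_n}{\alpha s}+O(s^{-4/3}).$$
The lower bound on $M_n$ in (2) now gives (4). If $a_t=k$, then $C_k(t)-1=n$, and the upper bound in (2) gives (5). ∎

### A.4 Proof of Lemma 4

For $y\ge1$, let $\tau(y)=\min\{n\ge1:Y_n>y\}$. This is a stopping time for the rewards of arm $k$. By (11), $\tau(y)=O(\nu+y)$, so $\mathbb E\tau(y)=O(y)$.

Write $\tau=\tau(y)$. By (9), we have $\alpha y<\alpha Y_\tau\le\alpha y+1$ and $\tau>\alpha y$. Wald's two identities give $\mathbb E\xi_\tau=0$ and $\mathbb E\xi_\tau^2=\sigma_k^2\,\mathbb E\tau$. Hence $0\le\mathbb E[\xi_\tau^2/\tau]\le\sigma_k^2\,\mathbb E\tau/(\alpha y)=O(1)$. Since $Y_\tau>0$, identity (10) holds at $\tau$. Taking its expectation gives
$$\mathbb E\tau(y)=\alpha y/\Delta^2+O(1).$$

Let $T$ be large and $s=\log T$. If $T$ is late, then (2) gives
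$$\tau\big((1-q_T)s-1\big)\le C_k(T)\le\tau(s+1).$$
If $T$ is early, all three quantities are $O(\nu)$. So both inequalities always hold up to $O(\nu)$, and we take expectations. ∎

### A.5 Competition in a Late Slot

For $t>K$, let $J_t$ be the set of $z\in[0,1]$ at which AdaUCB would choose a suboptimal arm if $\tilde L_t=z$. This set is determined by $\mathcal H_{t-1}$.

An *initial interval* is a set of the form $[0,z]$ or $[0,z)$. For a set $J$ of positive probability, write $m(J)=\mathbb E[L_1\mid\tilde L_1\in J]$. Since $\phi$ is nondecreasing, $m(J)$ is nondecreasing over initial intervals and is at least $m_0$ on them. We write $\theta_k$ for $\theta_k(t)$, and interpret $\Delta_1\theta_1$ as $0$.

**Lemma 6.** *In a late slot $t$, the following hold.*

*1) For $k>1$ and $z\in[0,1]$,*
$$\hat u_k(t,z)-u_1=d_k(z)(\theta_k-z),\qquad\text{where}\quad d_k(z)=\frac{\sqrt{\alpha s/C_k(t-1)}}{\sqrt{1-z}+\sqrt{1-\theta_k}}\asymp1.$$

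*2) If arm $k>1$ is chosen at $z$, then $z\le\theta_k+Bt^{-1/3}$. If $0\le z\le\theta_k-Bt^{-1/3}$ for some $k>1$, then $z\in J_t$. The set $J_t$ is an initial interval contained in $[0,\bar z_t]$, where $\bar z_t=q_t+Bs^{-1}\log^3s$.*

*3) If $a_t=k>1$ and $\tilde L_t\ge q_t$, then $\sup J_t\le q_t+B(1+W_{k,C_k(t-1)})/s$.*

*Proof.* By (4) and Lemma 2, $|\theta_k|\le1/2$. By (11),
$$\hat u_k(t,z)-u_1=\sqrt{\alpha s/C_k(t-1)}\,\big(\sqrt{1-z}-\sqrt{1-\theta_k}\big).$$
Since $C_k(t-1)\asymp s$, Part 1 follows.

The first two claims of Part 2 follow from Part 1 and Lemma 1(a). The inclusion in $[0,\bar z_t]$ then follows from (4) and Lemma 2. Arm 1 has $t-O(s)$ pulls, which is more than any other arm. So $\hat u_k(t,z)-\hat u_1(t,z)$ is strictly decreasing in $z$ for each $k>1$, and $J_t$ is an initial interval.

For Part 3, let $z=\tilde L_t$ and $h=(\theta_k-q_t)^+$. By (4), $h=O\big((1+W_{k,C_k(t-1)})/s\big)$. By Part 2, $z\le q_t+h+O(t^{-1/3})$. Arm $k$ has the largest index at $z$, and $z\ge q_t$. So for every $j>1$,
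$$d_j(z)(\theta_j-z)\le d_k(z)(\theta_k-z)\le d_k(z)\,h .$$
Thus $\theta_j\le z+O(h)$. Finally, $\sup J_t\le\max_{j>1}\theta_j+O(t^{-1/3})$ by Part 2. ∎

**A formula for $e_t(b)$.** Let $t$ be late, and suppose that $J_t$ has positive probability. Each index is affine in $\sqrt{1-z}$, and ties follow a fixed order. So the set of $z$ at which a given arm is chosen is an interval.

List the arms with nonempty intervals from left to right as $k_1,\dots,k_\ell,k_{\ell+1}$. By Lemma 6, $k_{\ell+1}=1$. For $i\le\ell$, let $J^{(i)}$ be the union of the first $i$ intervals. Let $z_i$ be its right endpoint, and let $p_i$ be its probability under $G$. Then $J^{(\ell)}=J_t$ and $p_i\le p_\ell$. The point $z_i$ lies in the closures of two consecutive intervals, so continuity gives
$$\hat u_{k_i}(t,z_i)=\hat u_{k_{i+1}}(t,z_i).\tag{14}$$
Since $L_t$ is independent of $\mathcal H_{t-1}$, summation by parts gives
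$$e_t(b)=\sum_{i\le\ell:\ p_i>0}\frac{p_i}{p_\ell}\Big[(\Delta_{k_i}-\Delta_{k_{i+1}})\big(m(J^{(i)})-m_0\big)-b\big(\Delta_{k_i}\theta_{k_i}-\Delta_{k_{i+1}}\theta_{k_{i+1}}\big)\Big].\tag{15}$$

## B. AdaUCB under Regular Load

### B.1 Proof of Lemma 5

By (R1), $G\big((s/4)^{-1/\gamma}\big)\ge e^{-s/4}=t^{-1/4}$ for large $t$. Therefore
$$q_t\le(s/4)^{-1/\gamma}=O(s^{-1-\kappa}).\tag{16}$$
For each $k>1$, with $n=C_k(t-1)$, (3) becomes
$$\frac{\Delta_k^2}{\alpha s}=\frac1n\Big(1+O\big(s^{-1/2}\log s\big)\Big).\tag{17}$$
Equations (4), (5), (16) and (17), together with $W_{k,n}\le\log^3n$, give (7).

We turn to $e_t(m_1)$, and may assume that $J_t$ has positive probability. By (4), (16) and Lemmas 2 and 6, all the $|\theta_k|$ and all the $z_i$ are $O(s^{-1}\log^3s)$. By (17), $d_k(z_i)=\Delta_k/2+O(s^{-1/2}\log s)$. Hence, for $k>1$,
$$\hat u_k(t,z_i)-u_1=\tfrac12\big(\Delta_k\theta_k-\Delta_kz_i\big)+O(s^{-4/3}).$$
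This also holds for $k=1$, by Lemma 1(a). Substituting into (14) gives
$$\Delta_{k_i}\theta_{k_i}-\Delta_{k_{i+1}}\theta_{k_{i+1}}=(\Delta_{k_i}-\Delta_{k_{i+1}})\,z_i+O(s^{-4/3}).$$

When $p_i>0$, (R2) gives
$$m(J^{(i)})-m_0=m_1z_i+O(z_i^{1+\eta})=m_1z_i+O(s^{-1-\eta/2}).$$
Here the cases $J^{(i)}=[0,z_i)$ and $J^{(i)}=\{0\}$ follow by taking one-sided limits in (R2). With $b=m_1$, the terms linear in $z_i$ cancel in every bracket of (15). Each bracket is therefore $O(s^{-1-\kappa})$, and there are fewer than $K$ of them. ∎

### B.2 Proof of Theorem 1

We use (6) with $b=m_1$. By Lemma 4 and (16),
$$m_0\Delta_k\,\mathbb E[C_k(T)]=\frac{m_0\,\alpha\log T}{\Delta_k}+O(1).$$

Fix $k>1$. Its pulls in slots $K<t\le T$ are the $(n+1)$-th pulls for $n=1,\dots,C_k(T)-1$. For a pull in a late slot, Lemma 5 and $n\asymp s$ give
$$m_1\Delta_k\theta_k(t)+e_t(m_1)=\frac{2m_1W_{k,n}}n+O(n^{-1-\kappa}).$$
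For each of the $O(\nu)$ pulls in early slots, the left side and $2m_1W_{k,n}/n$ are both $O(1)$, because $W_{k,n}\le n$. Hence, almost surely,
$$\sum_{K<t\le T}\mathbb 1(a_t=k)\big(m_1\Delta_k\theta_k(t)+e_t(m_1)\big)=2m_1\sum_{n=1}^{C_k(T)-1}\frac{W_{k,n}}n+O(\nu).$$

Let $s=\log T$ and $N=\lfloor\alpha s/\Delta_k^2\rfloor$. Replacing the random limit $C_k(T)-1$ by $N$ changes the last sum by $O(\nu)$, as the following two cases show.

**Case 1: $T$ is early.** Both sums have $O(\nu)$ terms, and each term is at most $1$.

**Case 2: $T$ is late.** By (17), the two limits differ by $O(\sqrt s\log s)$. Both are of order $s$ and at least $2\nu/(\Delta^*)^2$. By Lemma 2, each term between them is $O(s^{-1}\log^3s)$. So the change is $O(1)$.

We now take expectations. By (1),
$$\sum_{n=1}^N\frac{\mathbb EW_{k,n}}n=w_k\log N+O(1)=w_k\log\log T+O(1).$$
Since $\mathbb E\nu<\infty$, summing over $k$ completes the proof. ∎

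## C. AdaUCB under Arbitrary Load

### C.1 Proof of Theorem 2, Part 1

We use (6) with $b=0$. By (15) and Lemma 6, in a late slot we have $|e_t(0)|\le K\big(m(\bar z_t)-m_0\big)$. This bound is deterministic and tends to zero. Given $\varepsilon>0$, it is below $\varepsilon$ from some $t_\varepsilon$ on. Therefore
$$\mathbb E\sum_{K<t\le T}\mathbb 1(a_t\ne1)\,|e_t(0)|\le t_\varepsilon+O(\mathbb E\nu)+\varepsilon\sum_{k>1}\mathbb E[C_k(T)].$$
By Lemma 4 and $q_T\to0$, we have $\mathbb E[C_k(T)]=(1+o(1))\,\alpha\Delta_k^{-2}\log T$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### C.2 Proof of Theorem 2, Part 2

The function $\lambda$ is nonincreasing, with values in $[0,1]$. So $\Lambda$ is nondecreasing and concave, and $\Lambda(by)\asymp\Lambda(y)$ for every constant $b>0$.

For $t>K$, let $\mu_t=m(J_t)$, with $\mu_t=0$ if $J_t$ has probability zero. Then $\mathbb E[L_t\mathbb 1(a_t\ne1)]=\mathbb E[\mu_t\mathbb 1(a_t\ne1)]$. Since $\Delta^*\le\Delta_k\le1$ for $k>1$,
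$$1+R(T)\asymp1+\mathbb E\sum_{K<t\le T}\mu_t\,\mathbb 1(a_t\ne1).\tag{18}$$

**1) Upper Bound**

Let $\mathcal E_t$ be the event that $\mathbb P\{a_t\ne1\mid\mathcal H_{t-1}\}<2t^{-1/4}$. Since $\mathbb P\{\tilde L_t<q_t\}\le t^{-1/4}$, outside $\mathcal E_t$ we have
$$\mathbb P\{a_t\ne1\mid\mathcal H_{t-1}\}\le2\,\mathbb P\{a_t\ne1,\ \tilde L_t\ge q_t\mid\mathcal H_{t-1}\}.$$
Both $\mu_t$ and $\mathcal E_t$ are determined by $\mathcal H_{t-1}$. Hence
$$\mathbb E[\mu_t\mathbb 1(a_t\ne1)]\le2\,\mathbb E\big[\mu_t\,\mathbb 1(a_t\ne1)\,\mathbb 1(\mathcal E_t\text{ or }\tilde L_t\ge q_t)\big].\tag{19}$$

Consider a late slot that contains the $(n+1)$-th pull of an arm $k>1$. On $\mathcal E_t$, the initial interval $J_t$ has probability below $t^{-1/5}$, so $J_t\subseteq[0,Q(t^{-1/5})]$. If instead $\tilde L_t\ge q_t$, then Part 3 of Lemma 6 applies. In both cases, using $n\asymp s$,
$$\mu_t\le m\Big(Q(e^{-s/5})+\frac{B(1+W_{k,n})}s\Big)\le\lambda\Big(\frac{cn}{1+W_{k,n}}\Big).$$

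Now sum (19) over $t$. The early slots contribute $O(\mathbb E\nu)$. The late pulls up to time $T$ correspond to distinct pairs $(k,n)$ with $n\le N:=\lceil B\log T\rceil$. Since $W_{k,n}$ is stochastically dominated by $W_k$, and $\lambda$ is nonincreasing,
$$\sum_{n=1}^N\mathbb E\,\lambda\Big(\frac{cn}{1+W_{k,n}}\Big)\le\mathbb E\int_0^N\lambda\Big(\frac{cx}{1+W_k}\Big)dx\le\frac{1+w_k}c\,\Lambda(cN).$$
By (18), $R(T)=O(1+\Lambda(\log T))$.

**2) Lower Bound**

Let arm $k$ be noisy. Choose $\omega>0$ such that $\pi:=\mathbb P\{X_{k,1}\ge(u_1+u_k)/2+\omega\}>0$. Then $\mathbb P\{W_{k,n}\ge\omega\}\ge\pi$ for all $n\ge1$.

Suppose that the $(n+1)$-th pull of arm $k$ occurs in a late slot $t$, and that $W_{k,n}\ge\omega$. By (5) and Part 2 of Lemma 6, $J_t$ contains $[0,\,Q(e^{-3s})+c/s]$. Since $n\asymp s$, this gives $\mu_t\ge\lambda(Bn)$.

Let $N=\lfloor(\log T)/4\rfloor-1$. For all but $O(\nu)$ of the indices $1\le n\le N$, the $(n+1)$-th pull occurs in a late slot $t\le T$. Indeed, if $T$ is late, then $C_k(T)\ge N+1$ by Step 4 of Appendix A.3, and only $O(\nu)$ pulls are early. If $T$ is early, then $N=O(\nu)$. Therefore
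$$\sum_{K<t\le T}\mu_t\,\mathbb 1(a_t=k)\ge\sum_{n=1}^N\lambda(Bn)\,\mathbb 1(W_{k,n}\ge\omega)-O(\nu).$$
The expectation of the right side is at least
$$\pi\int_1^{N+1}\lambda(Bx)\,dx-O(1)\ \ge\ c\,\Lambda(\log T)-O(1).$$
Together with (18) and $R(T)\ge0$, this gives $1+\Lambda(\log T)=O(1+R(T))$. ∎
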